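# Quantum data hiding under pure loss: coherent states attain the capacity once a third of the light is lost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lupo, Wilde and Lloyd defined the capacity of a quantum broadcast channel for hiding uniformly distributed messages from receivers restricted to local operations and classical communication. They showed that coherent states sent through a beamsplitter hide at most $\log_2 e\approx1.44$ bits per mode. We ask whether nonclassical light can do better when some of it is lost. Consider a pure-loss bosonic broadcast channel with mean input photon number $N$, in which both receivers get some light and together collect a fraction $\tau$ of it. For $\tau\le 2/3$ we prove that the capacity, optimized over all quantum encodings, is exactly $\tau N\log_2(1+1/(\tau N))$ bits per mode. Mixtures of coherent states achieve this rate for every $\tau$. Without loss, nonclassical light hides data at the full classical capacity. The converse rests on a new entropy inequality: for every multimode state of finite energy, the von Neumann entropy after 50% loss is at least the excess of the state's Wehrl entropy over that of the vacuum.

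## I. Introduction

Quantum data hiding stores a message in a bipartite system so that a joint measurement recovers it, while local operations and classical communication (LOCC) reveal almost nothing [1], [2]. It is possible at high rates [3], and it is possible without entanglement [4], [5].

Lupo, Wilde and Lloyd [6] turned the effect into a capacity problem for noisy broadcast channels. Their optical example is a beamsplitter with one output for each receiver. They proved that coherent states hide at most 1.44 bits per mode in this setting, however bright the light is. This suggests that a sender who wants higher rates should use nonclassical light. A real link, however, also loses photons to its environment. *Does nonclassical light still help to hide data when part of it is lost?*

We show that it does not help at all once a third of the light is lost. In that regime the coherent-state bound of [6] holds for every encoding, including those entangled across channel uses. We also show that coherent states attain the bound, for any nontrivial splitting ratio. Together these results determine the capacity. Some condition on the loss is necessary, since we find that the capacity of the lossless beamsplitter equals its classical capacity. Throughout we use the security criterion of [6], which averages over a uniformly distributed message.

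As far as we know, even the attainability of the coherent-state bound was open. The same expression is an upper bound for strong locking with coherent states [7], and achievable locking rates for such states were derived in [8]. Later work on optical data hiding treats receivers limited to Gaussian operations [9], [10], and energy bounds on the bias with which one bit can be hidden [11]. In particular, Sabapathy and Winter [9] used random mixtures of coherent states to hide a bit from Gaussian measurements. Noise-resilient hiding with unitary designs is studied in [12].

The converse needs an upper bound on the Wehrl entropy in terms of the von Neumann entropy. The classical comparisons between them go the other way [13]–[16], and their difference is unbounded [13], [17]. We prove that loss reverses the comparison. The closest earlier statement we know is that the Wehrl mutual information of a pure bipartite state is at most its entanglement entropy [18]. We compare the two in Section IV.

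We first state the capacity theorem, then prove the entropy inequality and deduce the upper bound. Next we construct the coherent-state protocol and extend it to more receivers. Finally we give a nonclassical protocol for small loss. The appendices contain the concentration arguments.

## II. Preliminaries

Logarithms are natural from here on, so rates are in nats. Put
$$g(E)=(E+1)\ln(E+1)-E\ln E,\qquad f(E)=g(E)-\ln(1+E)=E\ln(1+1/E).$$
Both functions increase, and $f<1$.

For $n$ modes with annihilation operators $a_i$, let $\hat n=\sum_i a_i^\dagger a_i$ and $\mathcal J(X)=\sum_i a_iXa_i^\dagger$. Coherent states are written $|\alpha\rangle$ with $\alpha\in\mathbb C^n$, and $d\alpha$ is Lebesgue measure divided by $\pi^n$. The thermal state with $E$ photons per mode is
$$\theta=(1+E)^{-n}\Big(\frac{E}{1+E}\Big)^{\hat n}=\int E^{-n}e^{-|\alpha|^2/E}\,|\alpha\rangle\langle\alpha|\,d\alpha .$$
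Its von Neumann entropy $S(\theta)=ng(E)$ is the largest possible at that energy.

The pure-loss channel of transmissivity $t$, applied to every mode, is
$$\mathcal L_t(\rho)=t^{\hat n/2}\,e^{(1-t)\mathcal J}(\rho)\,t^{\hat n/2}.\tag{1}$$
It maps $|\alpha\rangle$ to $|\sqrt t\,\alpha\rangle$, and $\mathcal L_s\mathcal L_t=\mathcal L_{st}$. Its complementary channel is $\mathcal L_{1-t}$, so $S(\mathcal L_t\psi)=S(\mathcal L_{1-t}\psi)$ for pure $\psi$.

Heterodyne detection has outcome density $Q_\rho(\alpha)=\langle\alpha|\rho|\alpha\rangle$. We measure the Wehrl entropy from its vacuum value:
$$W(\rho)=-\int Q_\rho\ln Q_\rho\,d\alpha-n .$$
The Wehrl–Lieb inequalities [14], [15] state that
$$W(\rho)\ge0,\qquad \int Q_\rho^{\,r}\,d\alpha\le r^{-n}\quad(r\ge1).\tag{2}$$

We call a measurement $\{\Gamma_y\}$ on a bipartite system *separable* if each $\Gamma_y$, compressed to any product of finite-dimensional subspaces, is a nonnegative combination of projectors onto product vectors. Every LOCC measurement is separable. We write $\|X\|_{\rm sep}$ for the supremum of $\sum_y|\operatorname{Tr}\Gamma_yX|$ over separable measurements. Finitely many outcomes suffice, because variational distance and mutual information are suprema over finite coarse-grainings.

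## III. Data hiding capacity of the pure-loss broadcast channel

Alice's light reaches Bob and Charlie with transmissivities $\eta_B,\eta_C>0$, where $\tau=\eta_B+\eta_C\le1$. The channel is
$$\mathcal N^{\otimes n}(\rho)=V\mathcal L_\tau(\rho)V^\dagger,\qquad V|\alpha\rangle=\big|\sqrt{\eta_B/\tau}\,\alpha\big\rangle_{B^n}\otimes\big|\sqrt{\eta_C/\tau}\,\alpha\big\rangle_{C^n},$$
where $V$ is the beamsplitter isometry. Let $\eta_+=\max\{\eta_B,\eta_C\}$, and fix a photon budget $N>0$.

**Definition 1** ([6]). An $(n,M,\delta,\varepsilon)$ bit-hiding protocol consists of $n$-mode states $\rho(1),\dots,\rho(M)$ with $\frac1M\sum_x\operatorname{Tr}\hat n\rho(x)\le nN$ and the following properties.

- *(Correctness)* Some joint measurement on $B^nC^n$ recovers a uniformly distributed $x$ with probability at least $1-\delta$.
- *(Security)* For every LOCC measurement $\mathcal M$ there is a state $\sigma$ with
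$$\frac1M\sum_x\big\|\mathcal M\big(\mathcal N^{\otimes n}(\rho(x))-\sigma\big)\big\|_1\le\varepsilon .$$

The bit-hiding capacity $\kappa$ is the supremum of the rates $\frac1n\ln M$ attainable as $n\to\infty$ with $\delta,\varepsilon\to0$.

**Theorem 1.** *If $\eta_B,\eta_C>0$ and $\tau\le2/3$, then*
$$\kappa=f(\tau N)=\tau N\ln\Big(1+\frac1{\tau N}\Big).$$
*This rate is achieved by mixtures of coherent states, with security against all separable measurements.*

Theorem 1 follows from Theorems 3 and 4 below. The capacity does not depend on how the collected light is divided, as long as each receiver gets some.

## IV. An entropy inequality for photon loss

**Theorem 2.** *Every $n$-mode state $\rho$ with finite mean photon number satisfies*
$$S(\mathcal L_{1/2}\,\rho)\ \ge\ W(\rho).\tag{3}$$

Coherent states give equality. For a pure state, (3) bounds from below the entanglement that a balanced beamsplitter generates with the vacuum. The bound that follows from [18] is $2W(\mathcal L_{1/2}\rho)-W(\rho)$, which is weaker by Lemma 1 below. Since $Q_\rho$ is a rescaled Wigner function of $\mathcal L_{1/2}\rho$ [19], inequality (3) also bounds the Wigner entropy of that state from above.

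The proof heterodynes a fraction $t$ of the light, keeps half of the remainder, and shows that the joint entropy of the record and the kept light decreases with $t$. Interpolations by gradual measurement are familiar from quantum filtering [20] and stochastic localization [21], and the derivative of the entropy under loss was studied in [22]. Keeping exactly half of the remainder reduces our derivative to a comparison of two means.

*Proof.* Suppose first that $\rho$ is supported, and positive definite, on the finite-dimensional space $\mathcal H_r$ of at most $r$ photons. The $a_i$ preserve $\mathcal H_r$, and we regard them as matrices on it. Let $\nu=\operatorname{Tr}\hat n\rho$. For $t\in[0,1]$ and $z\in\mathbb C^n$, put $s=(1-t)/2$ and
$$\sigma=\sigma(t,z)=s^{\hat n/2}\,e^{s\mathcal J}\big(e^{\bar z\cdot a}\rho\,e^{z\cdot a^\dagger}\big)\,s^{\hat n/2}.$$
Let $\mathbb E_t$ average over independent circular Gaussians $z_i$ with $\mathbb E_t|z_i|^2=t$. Expanding the exponentials gives $\mathbb E_t[e^{\bar z\cdot a}\rho e^{z\cdot a^\dagger}]=e^{t\mathcal J}(\rho)$. Since $s+t=1-s$, equation (1) yields
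$$\mathbb E_t\,\sigma=\mathcal L_s(\rho).\tag{4}$$

Define
$$G(t)=t\nu-\mathbb E_t\operatorname{Tr}\sigma\ln\sigma .$$
Then $G(0)=S(\mathcal L_{1/2}\rho)$. At $t=1$ we have $\sigma=e^{|z|^2}Q_\rho(z)\,|0\rangle\langle0|$. Using $\int|z|^2Q_\rho\,dz=n+\nu$, we get
$$G(1)=\nu-\int Q_\rho\,\big(|z|^2+\ln Q_\rho\big)\,dz=W(\rho).$$
The entries of $\sigma$ are polynomials in $z,\bar z$, so $G$ is continuous on $[0,1]$ by dominated convergence. It remains to show that $G'\le0$ on $(0,1)$.

On this interval $\sigma$ is positive definite. Moreover $\|\sigma^{-1}\|_\infty$ grows at most polynomially in $z$, locally uniformly in $t$, because $e^{s\mathcal J}(X)\ge X$ for $X\ge0$ and $e^{-\bar z\cdot a}$ is a polynomial. We may therefore differentiate under the integral and use the heat equation:
$$G'(t)=\nu-\mathbb E_t\big[\mathcal D\operatorname{Tr}\sigma\ln\sigma\big],\qquad \mathcal D=\partial_t+\sum_i\partial_{z_i}\partial_{\bar z_i}.$$
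From $s^{\hat n/2}a_i=s^{-1/2}a_is^{\hat n/2}$ we obtain
$$\partial_{\bar z_i}\sigma=s^{-1/2}a_i\sigma,\qquad \partial_{z_i}\sigma=s^{-1/2}\sigma a_i^\dagger,\qquad \partial_t\sigma=-\frac{\mathcal J(\sigma)}{2s}-\frac{\hat n\sigma+\sigma\hat n}{4s}.$$
Hence
$$\mathcal D\sigma=\frac1{2s}\Big[\mathcal J(\sigma)-\frac{\hat n\sigma+\sigma\hat n}{2}\Big],$$
which is traceless.

At a given point write $\sigma=\sum_jp_j|j\rangle\langle j|$ and $A_{jk}=\sum_i|\langle j|a_i|k\rangle|^2$. Let $m_{jk}=(p_j-p_k)/(\ln p_j-\ln p_k)$ be the logarithmic mean, with $m_{jk}=p_j$ when $p_j=p_k$. The derivative of the matrix logarithm divides the $(j,k)$ entry by $m_{jk}$. Thus
$$\begin{aligned}
\mathcal D\operatorname{Tr}\sigma\ln\sigma&=\operatorname{Tr}[(\mathcal D\sigma)\ln\sigma]+\sum_i\operatorname{Tr}\big[(\partial_{\bar z_i}\sigma)\,\partial_{z_i}\ln\sigma\big]\\
&=\frac1{2s}\sum_{j,k}A_{jk}\,p_k\frac{p_j-p_k}{m_{jk}}+\frac1s\sum_{j,k}A_{jk}\frac{p_k^2}{m_{jk}}\\
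&=\frac1s\sum_{j,k}A_{jk}\,p_k\,\frac{(p_j+p_k)/2}{m_{jk}}\ \ge\ \frac1s\operatorname{Tr}\hat n\sigma .
\end{aligned}$$
The last step holds because the arithmetic mean is at least the logarithmic mean. By (4), the right-hand side has expectation $\nu$. So $G'\le0$.

For a general $\rho$, compress it to $\mathcal H_r$, normalize, and mix in the maximally mixed state of $\mathcal H_r$ with weight $r^{-2}$. These states have bounded energy and converge to $\rho$ in trace norm. The von Neumann entropy is continuous on sets of bounded energy [23]. The functional $W$ is lower semicontinuous by Fatou's lemma, since $-Q\ln Q\ge0$. Hence (3) passes to the limit. ∎

## V. Upper bound for arbitrary encodings

**Theorem 3.** *Let $\tau_*=\min\{\tau,\,2(1-\tau)\}$. For every $\tau\le1$,*
$$\kappa\le g(\tau N)-\ln(1+\tau_*N).$$

For $\tau\le2/3$ the right-hand side is $f(\tau N)$. The proof uses an elementary fact about the Wehrl entropy under loss.

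**Lemma 1.** *If $\operatorname{Tr}\hat n\rho=nE$ and $0\le t\le t'\le1$, then*
$$0\le W(\mathcal L_{t'}\rho)-W(\mathcal L_t\rho)\le n\ln\frac{1+t'E}{1+tE}.$$

*Proof.* Split off beams carrying fractions $t$ and $t'-t$ of the light and heterodyne them, with outcomes $Y_1$ and $Y_2$. A rotation of $(Y_1,Y_2)$ gives the heterodyne outcome of $\mathcal L_{t'}\rho$ together with independent vacuum noise. So the difference in question equals $h(Y_2|Y_1)-n$, where $h$ is differential entropy with respect to $d\alpha$. It is nonnegative by (2), applied to the conditional states of the second beam.

The second moments per mode are $1+tE$ and $1+(t'-t)E$, and the cross moment is $\sqrt{t(t'-t)}\,E$. The best scalar $c$ therefore gives
$$\frac1n\,\mathbb E|Y_2-cY_1|^2=\frac{1+t'E}{1+tE}.$$
The upper bound follows from $h(Y_2|Y_1)\le h(Y_2-cY_1)$ and the Gaussian maximum-entropy bound. ∎

*Proof of Theorem 3.* We begin as in [6]. Let $X$ be the message of an $(n,M,\delta,\varepsilon)$ protocol. Let Bob and Charlie heterodyne their modes and form
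$$Y=\sqrt{\eta_B/\tau}\,Y_B+\sqrt{\eta_C/\tau}\,Y_C .$$
This LOCC measurement reproduces heterodyne detection of $\mathcal L_\tau\rho(x)$.

Correctness, Fano's inequality and the Holevo bound give $(1-\delta)\ln M\le I(X;B^nC^n)+\ln2$. Security and the Alicki–Fannes inequality [24] give $I(X;Y)\le4\varepsilon\ln M+2\ln2$. Hence
$$(1-\delta-4\varepsilon)\ln M\le I(X;B^nC^n)-I(X;Y)+3\ln2.\tag{5}$$

Decompose each $\rho(x)$ into pure states $\psi_{xk}$, labelled by a random variable $K$. Let $\bar\sigma$ be the average of the states $\mathcal L_\tau\psi_{xk}$. The Holevo bound gives $I(K;B^nC^n|X)\ge I(K;Y|X)$, so
$$\begin{aligned}
I(X;B^nC^n)-I(X;Y)&\le I(XK;B^nC^n)-I(XK;Y)\\
&=\big[S(\bar\sigma)-W(\bar\sigma)\big]+\mathbb E\big[W(\mathcal L_\tau\psi_{XK})-S(\mathcal L_\tau\psi_{XK})\big].
\end{aligned}\tag{6}$$
All terms are finite by the energy constraint.

For the first bracket, let $\theta$ be the thermal state with the same photon number $nE\le n\tau N$ as $\bar\sigma$. Monotonicity of relative entropy gives
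$$ng(E)-S(\bar\sigma)=D(\bar\sigma\|\theta)\ge D(Q_{\bar\sigma}\|Q_\theta)=n\ln(1+E)-W(\bar\sigma).$$
So the first bracket is at most $nf(\tau N)$. This is the coherent-state bound of [6], [7]. Any advantage of nonclassical light must come from the second bracket, which vanishes for coherent states.

Let $\psi$ be pure with $nE_\psi$ photons on average, and put $s=\min\{\tau,1-\tau\}$. Since $2s\ge\tau_*$, Theorem 2 and Lemma 1 give
$$\begin{aligned}
S(\mathcal L_\tau\psi)=S(\mathcal L_{1/2}\mathcal L_{2s}\psi)&\ge W(\mathcal L_{2s}\psi)\ge W(\mathcal L_{\tau_*}\psi)\\
&\ge W(\mathcal L_\tau\psi)-n\ln\frac{1+\tau E_\psi}{1+\tau_*E_\psi}.
\end{aligned}$$
The last logarithm is concave and nondecreasing in $E_\psi$. Therefore (6) is at most
$$nf(\tau N)+n\ln\frac{1+\tau N}{1+\tau_*N}=n\big[g(\tau N)-\ln(1+\tau_*N)\big].$$
Substitute this in (5), divide by $n$, and take the limits. ∎

## VI. Lower bound with coherent states

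**Theorem 4.** *For all $\eta_B,\eta_C>0$ with $\tau\le1$, mixtures of coherent states achieve the bit-hiding rate $f(\tau N)$, with security against all separable measurements.*

For $\tau=1$ this shows that the coherent-state upper bound in [6, Theorem 2] is tight.

The protocol has two parts. A short block of dim light hides a key from separable measurements. A long block carries the message, locked by that key against *all* measurements.

### A. Proof of Theorem 4

We describe states after the loss and before $V$. Alice produces $|\alpha\rangle$ at that point by sending $|\alpha/\sqrt\tau\rangle$.

For $E>0$ and $\gamma\in(0,1)$, let $\mu$ be the Gaussian density $E^{-n}e^{-|\alpha|^2/E}$ conditioned on $|\alpha|^2\le nE(1+\gamma)$. The state $\bar\theta=\mathbb E_\mu|\alpha\rangle\langle\alpha|$ satisfies $\|\bar\theta-\theta\|_1=o(1)$, and $\bar\theta\le2\theta$ for large $n$. Let $\Pi$ project onto the eigenvectors of $\theta$ with eigenvalues in $[e^{-n(g(E)+\gamma)},e^{-n(g(E)-\gamma)}]$. By the law of large numbers, $\operatorname{Tr}\Pi\bar\theta=1-o(1)$.

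We use three lemmas. In each, $o(1)$ refers to growing block length with the other parameters fixed.

**Lemma 2** (decoding). *A code of at most $e^{n(g(E)-2\gamma)}$ coherent states drawn independently from $\mu$ can be decoded with expected average error $o(1)$.*

*Proof.* Use the square-root measurement built from the operators $\Pi|\alpha_i\rangle\langle\alpha_i|\Pi$. By the Hayashi–Nagaoka inequality [25], the expected error is at most
$$2\,\mathbb E\big[1-\langle\alpha|\Pi|\alpha\rangle^2\big]+4e^{n(g(E)-2\gamma)}\|\Pi\bar\theta\Pi\|_\infty\le o(1)+8e^{-\gamma n}.\qquad∎$$

**Lemma 3** (hiding a key). *There is $R_0>0$, depending only on $\eta_B,\eta_C,N$, with the following property. For every large $m$ there are at least $e^{mR_0}$ states $\omega_k$ on $m$ modes, each a mixture of coherent states with $|\alpha|^2\le m\tau N$. They can be decoded with maximal error $o(1)$, and for some state $\bar\omega$,*
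$$\max_k\|V(\omega_k-\bar\omega)V^\dagger\|_{\rm sep}=o(1).$$

**Lemma 4** (locking). *Let $L$ be the least power of two with $L\ge e^{n(g(E)+2\gamma)}$, and draw $\alpha_1,\dots,\alpha_L$ independently from $\mu$. With probability $1-o(1)$ the following holds, uniformly over all measurements on the $n$ modes. If $I$ is uniform and $Y$ is the outcome of measuring $|\alpha_I\rangle$, then on average over $Y$, the law of $I$ given $Y$ is $o(1)$-close to a law of min-entropy at least $n(f(E)-\gamma)$.*

Lemmas 3 and 4 are proved in Appendices B and C.

Fix a small $\gamma$ and set $E=\tau N/(1+\gamma)$. Draw the code of Lemma 4. Divide its indices into equal blocks, whose size is the largest power of two not exceeding $e^{n(g(E)-2\gamma)}$. By Lemma 2 and Markov's inequality, we can fix a code that satisfies Lemma 4 and for which $I$ can be decoded with error $o(1)$ once its block is known.

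We now use a randomness extractor [26, Section 6.2]. There is a function $\mathrm{Ext}(i,j)$, with a seed $j$ of $O(\log n)$ bits and $M$ possible values, where
$$\ln M\ge n(f(E)-\gamma)-O(\log n).$$
Its output is within $1/n$ of uniform in total variation whenever $i$ has min-entropy at least $n(f(E)-\gamma)$ and $j$ is uniform and independent of $i$.

Consider the following experiment. Choose $I$ and a seed $J$ uniformly and independently, and put $X=\mathrm{Ext}(I,J)$. Let the key $K$ consist of $J$ and the label of the block containing $I$. For large $n$ it takes at most $e^{5\gamma n}$ values. Prepare
$$|\alpha_I\rangle\langle\alpha_I|\otimes\omega_K$$
on $n+m$ modes, where $m=\lceil5\gamma n/R_0\rceil$.

To send $x$, Alice runs this experiment conditioned on $X=x$. If that event is impossible, she sends the vacuum. This inversion of an extractor follows Winter [27]. Every coherent state she sends has at most $(n+m)N$ photons on average. Since $X$ is within $1/n$ of uniform, it suffices to check both conditions of Definition 1 under the law of $X$.

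#### 1) Correctness

Together, Bob and Charlie undo $V$ and decode $K$. They then decode $I$ within its block and compute $\mathrm{Ext}(I,J)$. The error probability is $o(1)$.

#### 2) Security

Let $Y$ be the outcome of any separable measurement on all $n+m$ pairs of modes. Let $Y'$ be its outcome when $\omega_K$ is replaced by $\bar\omega$.

For fixed $I$ and $J$, the first $n$ pairs are in the product state $V|\alpha_I\rangle$. The measurement induced on the last $m$ pairs is therefore separable; compare the argument for separable hiding states in [2]. Lemma 3 gives $\|p_{XY}-p_{XY'}\|_1=o(1)$.

Now $Y'$ is the outcome of a fixed measurement on $|\alpha_I\rangle$, and $J$ is independent of $(I,Y')$. By Lemma 4 and the extractor property, $\|p_{XY'}-p_X\times p_{Y'}\|_1=o(1)$. Combining the two estimates,
$$\sum_xp_X(x)\,\|p_{Y|X=x}-p_{Y'}\|_1=o(1),$$
uniformly in the measurement. This is the security condition, with $\sigma$ the average output state after the replacement.

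The asymptotic rate is at least $(f(E)-\gamma)/(1+5\gamma/R_0)$, and other block lengths are obtained by padding with vacuum. Since $R_0$ does not depend on $\gamma$, letting $\gamma\to0$ proves the theorem. ∎

### B. Multipartite generalization

Theorem 1 holds for any fixed number of two or more receivers with transmissivities $\eta_j>0$ and $\tau=\sum_j\eta_j\le2/3$. The converse uses only local heterodyne detection.

The protocol can be made secure even if the receivers split into any two nonempty groups, with quantum communication inside each group. Only Lemma 3 depends on the split. In its proof, take $\lambda=1-\min_j\eta_j/\tau$ and include the finitely many splits in the union bound.

## VII. Lower bound with nonclassical light

**Theorem 5.** *Let $I_c=g(\tau N)-g((1-\tau)N)$. If $I_c>g(\eta_+N)$, then $\kappa\ge I_c$.*

Combined with Theorem 3, this has three consequences.

- Without loss, $\kappa=g(N)$, which is the classical capacity of the channel.
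- If $\tau\ge2/3$ and Theorem 5 applies, the two bounds differ by $g(x)-\ln(1+2x)$ with $x=(1-\tau)N$. This gap increases with $x$ to the limit $\ln(e/2)$, so it is less than 0.45 bits.
- As $\tau\to1$ with $\eta_+/\tau<1$ fixed, $\sup_N\kappa=\ln\frac1{1-\tau}+O(1)$. For the lower bound take $N=c/(1-\tau)$ with $g(c)<\ln(\tau/\eta_+)$.

As an example, $\eta_B=\eta_C=0.495$ and $N=10$ give $3.00\le\kappa\le3.16$ nats. Coherent states give 0.95 nats.

*Proof.* We apply the random-unitary locking argument of [28], [29] inside a quantum error-correcting code.

Restrict $k$ uses of $\mathcal L_\tau$ to inputs with at most $kN$ photons. For $N'<N$, write the thermal state with $N'$ photons per mode as $(1-\epsilon)\rho+\epsilon\rho'$, where $\rho$ is its normalized projection onto those inputs. Then $\epsilon\to0$ as $k\to\infty$, and
$$S(\mathcal L_\tau\rho)\ge kg(\tau N')-\epsilon k\,g(N'/\epsilon)-\ln2,\qquad S(\mathcal L_{1-\tau}\rho)\le kg((1-\tau)N).$$
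So these finite-dimensional channels have coherent information per mode approaching $I_c$.

Fix $R$ with $g(\eta_+N)<R<I_c$. By the quantum coding theorem [30], for large $n$ there is a subspace $\mathcal C$ of states with at most $nN$ photons, all of whose unit vectors a single decoder recovers with fidelity $1-o(1)$. We may take its dimension to be $D=Mn^2\ge e^{nR}$.

Split $\mathcal C$ into $M$ orthogonal subspaces of dimension $n^2$, with projectors $\Pi_x$. Let $\rho(x)=U\Pi_xU^\dagger/n^2$ for a Haar-random unitary $U$ on $\mathcal C$. Correctness holds for every $U$, and the average output $\sigma$ does not depend on $U$.

For a state $T$ on $\mathcal C$, define
$$F_T(U)=\sum_x\big|\operatorname{Tr}[TU\Pi_xU^\dagger]-1/M\big| .$$
If $T$ is pure, each trace has a beta distribution with variance at most $n^2/D^2$. Hence $\mathbb EF_T\le1/n$, and convexity extends this to every $T$. The function $F_T$ is 2-Lipschitz in the Hilbert–Schmidt norm. Concentration on the unitary group [31] then gives $\Pr\{F_T>2/n\}\le e^{-cD/n^2}$ for an absolute constant $c>0$.

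Given a unit vector $u$ on $B^nC^n$, take for $T$ the normalized compression of $(\mathcal N^{\otimes n})^\dagger(|u\rangle\langle u|)$ to $\mathcal C$. Then $F_T\le2/n$ reads
$$\frac1M\sum_x\big|\langle u|\mathcal N^{\otimes n}(\rho(x))-\sigma|u\rangle\big|\le\frac2n\langle u|\sigma|u\rangle.\tag{7}$$
If the compression vanishes, (7) is trivial.

Choose $\gamma>0$ with $g(\eta_+N+\gamma)<R$. Let $P=P_B\otimes P_C$ project each receiver onto at most $n(\eta_+N+\gamma)$ photons. Each factor has rank at most $d=e^{ng(\eta_+N+\gamma)}$. A receiver's photon number is a binomial thinning of the input photon number, so every code state passes the test $P$ with probability $1-o(1)$.

Take $1/(nd^2)$-nets of the two local unit spheres. Their product has $e^{O(nd)}$ points, so some $U$ satisfies (7) at all of them. For that $U$, inequality (7) holds for all product unit vectors in the range of $P$, with an additive error $O(1/(nd^2))$.

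For a separable measurement, expand the operators $P\Gamma_yP$ in product projectors and sum (7). The weights add up to $\operatorname{Tr}P\le d^2$, so the total is $O(1/n)$. Removing $P$ costs $o(1)$ by the gentle measurement lemma. ∎

## VIII. Discussion

Once a third of the light is lost, the ceiling of 1.44 bits per mode found in [6] applies to every encoding for the pure-loss channel. The proof of Theorem 3 also has a meaning outside data hiding. For $\tau\le2/3$ and any ensemble of $n$-mode inputs within the photon budget, heterodyne detection falls short of the output Holevo information by at most $nf(\tau N)$.

Three questions remain open.

1. We have not determined the capacity for $2/3<\tau<1$, and we do not know whether $2/3$ is the largest transmissivity at which coherent states are always optimal.
2. Our exact formula does not cover thermal noise.
3. Definition 1 protects a uniformly distributed message. Because our protocol uses locking, we make no claim against receivers who already know part of the message. Lemma 3 shows that coherent states have a positive rate even when every pair of messages must be indistinguishable. We do not know the capacity under that stronger requirement.

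## Appendix A: A moment bound

We use the notation of Section VI-A. Put $c=1+1/E$ and
$$|\xi_\alpha\rangle=\theta^{-1/2}|\alpha\rangle=(1+E)^{n/2}e^{|\alpha|^2/(2E)}\,|\sqrt c\,\alpha\rangle,$$
$$\ell_v(\alpha)=|\langle v|\xi_\alpha\rangle|^2,\qquad \Lambda=(1+E)^ne^{2\gamma n}.$$
For large $n$ and every vector with $\|v\|\le1$, we claim that
$$\mathbb E_\mu\,\ell_v\le2,\qquad \mathbb E_\mu\,\ell_v^{1+\gamma}\le2\Lambda^\gamma e^{-\gamma^2n/2}.\tag{8}$$

We may assume $\|v\|=1$. The density of $\mu$ is at most $2E^{-n}e^{-|\alpha|^2/E}$, and
$$E^{-n}e^{-|\alpha|^2/E}\,\ell_v(\alpha)=c^nQ_v(\sqrt c\,\alpha).$$
Integrating gives the first bound. On the support of $\mu$ we have $\ell_v(\alpha)\le(1+E)^ne^{n(1+\gamma)}Q_v(\sqrt c\,\alpha)$. By (2),
$$\mathbb E_\mu\,\ell_v^{1+\gamma}\le2(1+E)^{\gamma n}e^{\gamma(1+\gamma)n}(1+\gamma)^{-n}.$$
The second bound follows from $\ln(1+\gamma)\ge\gamma-\gamma^2/2$.

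## Appendix B: Proof of Lemma 3

As in [6], we combine a net of product vectors with Maurer's inequality [32]. That inequality states that the mean of $K$ independent copies of a variable $Z\ge0$ falls below $\mathbb EZ-t$ with probability at most $\exp(-Kt^2/(2\mathbb EZ^2))$. Only lower tails are needed, because normalization supplies the matching upper bound.

In this appendix the block length is $m$, and $E,\gamma$ are chosen independently of those of the long block. Let $\lambda=\eta_+/\tau<1$. Since $g(E)\sim E\ln(1/E)$ as $E\to0$, we can choose $E\le\tau N/2$ and then $\gamma\in(0,1)$ so that
$$R_0:=g(E)-g(\lambda E)-\ln(1+E)-7\gamma>0.$$

The marginals of $V\theta V^\dagger$ are thermal, with at most $\lambda E$ photons per mode. Let $P=P_B\otimes P_C$ be the product of their typical projectors. Each factor has rank at most $d=e^{m(g(\lambda E)+\gamma)}$, and $\operatorname{Tr}PV\bar\theta V^\dagger=1-o(1)$.

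Draw $2\lceil e^{mR_0}\rceil$ groups of $K=\lceil\Lambda de^{\gamma m}\rceil$ independent samples from $\mu$. Let $\omega_k$ be the uniform mixture of the coherent states in group $k$, and set $\bar\omega=\bar\theta$. There are $O(e^{m(g(E)-3\gamma)})$ samples in all, so Lemma 2 applies.

Fix a product unit vector $u$ in the range of $P$, and let $q=\langle u|V\theta V^\dagger|u\rangle$. If $q>0$, then $v=\theta^{1/2}V^\dagger u/\sqrt q$ is a unit vector and $|\langle u|V|\alpha\rangle|^2=q\,\ell_v(\alpha)$. By (8), the variable $Z=\min\{\ell_v,\Lambda\}$ satisfies
$$\mathbb EZ\ge\mathbb E\ell_v-2e^{-\gamma^2m/2},\qquad\mathbb EZ^2\le2\Lambda .$$
Apply Maurer's inequality with $t=1/m$. For large $m$ and each $k$, it gives
$$\langle u|V(\bar\theta-\omega_k)V^\dagger|u\rangle\le\frac2m\langle u|V\theta V^\dagger|u\rangle,\tag{9}$$
except with probability at most $\exp(-de^{\gamma m}/(4m^2))$. If $q=0$, both sides of (9) vanish.

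Take $1/(md^2)$-nets of the two local unit spheres. Their product has $e^{O(md)}$ points. With probability $1-o(1)$, inequality (9) holds at all of them and for all $k$. It then holds for every product unit vector in the range of $P$, with additive error $8/(md^2)$.

For a separable measurement, expand each $P\Gamma_yP$ in product projectors. The weights add up to at most $d^2$, so
$$\sum_y\Big(\operatorname{Tr}\big[P\Gamma_yP\,V(\bar\theta-\omega_k)V^\dagger\big]\Big)_+\le\frac{10}m.\tag{10}$$
Applied to the trivial measurement, this shows that $\operatorname{Tr}PV\omega_kV^\dagger=1-o(1)$. The traces in (10) therefore sum to $o(1)$, and so do their absolute values. The gentle measurement lemma removes $P$ at cost $o(1)$, uniformly in $k$ and in the measurement.

Finally, fix a sample with this property and with average decoding error $o(1)$. Discarding the worse half of the groups makes the maximal error $o(1)$. ∎

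## Appendix C: Proof of Lemma 4

The measurement may depend on the code, so (8) does not apply directly. We show that each measurement vector can be approximated using few codewords, which leaves the other codewords independent of the approximation. This is the perceptron form of sample compression [33].

Let $\zeta_i=\Pi\xi_{\alpha_i}$ and $D=e^{n(g(E)+\gamma)}$, so that $\|\zeta_i\|^2\le D$. We first prove that, with probability $1-o(1)$,
$$\sup_{\|v\|\le1}\ \frac1L\sum_{i:\ |\langle v|\zeta_i\rangle|^2>\Lambda}|\langle v|\zeta_i\rangle|^2=o(1).\tag{11}$$

Fix one of the $O(n)$ levels $b=2^j\Lambda\le D$, with $j\ge0$. Given $v$, start from $w=0$ and repeat the following step while some $i$ has $|\langle\zeta_i|v-w\rangle|>\sqrt b/2$. Choose a fourth root of unity $\varphi$ with $\operatorname{Re}\langle\varphi\zeta_i|v-w\rangle>\sqrt{b/8}$, and add $D^{-1}\sqrt{b/8}\,\varphi\zeta_i$ to $w$.

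Each step reduces $\|v-w\|^2$ by at least $b/(8D)$. The procedure therefore stops within $r=\lfloor8D/b\rfloor$ steps. At the end $\|w\|\le2$, and
$$|\langle v|\zeta_i\rangle|^2>b\quad\Longrightarrow\quad|\langle w|\zeta_i\rangle|^2>b/4 .$$

The vector $w$ is specified by a list of at most $r$ pairs $(i,\varphi)$. There are at most $(4L+1)^r$ lists. Fix one, condition on the codewords it names, and suppose that the resulting $w$ has norm at most 2. Apply Markov's inequality and (8) to $\Pi w/2$. Each remaining codeword, independently, satisfies $|\langle w|\zeta_i\rangle|^2>b/4$ with probability at most
$$(16/b)^{1+\gamma}\cdot2\Lambda^\gamma e^{-\gamma^2n/2}\le\pi_b:=512\,e^{-\gamma^2n/2}/b .$$
The number $Z$ of such codewords satisfies $\mathbb Ee^Z\le e^{2L\pi_b}$. So it exceeds $2L\pi_b+(r+1)\ln(4L+1)$ with probability at most $(4L+1)^{-r-1}$.

Take a union bound over lists and levels, and count the at most $r$ named codewords as well. With probability $1-o(1)$, for all $v$ and all levels $b$,
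$$\#\{i:|\langle v|\zeta_i\rangle|^2>b\}=O\Big(\frac{Le^{-\gamma^2n/2}+nD}{b}\Big).$$
Multiplying by $2b/L$ and summing over levels bounds the left side of (11) by $O(ne^{-\gamma^2n/2}+n^2e^{-\gamma n})$. This proves (11).

By Markov's inequality we may also assume $\frac1L\sum_i\langle\alpha_i|\Pi|\alpha_i\rangle=1-o(1)$. Now let $\{\Gamma_y\}$ be any measurement, and put
$$p(i,y)=\frac1L\langle\alpha_i|\Gamma_y|\alpha_i\rangle,\qquad q(y)=\operatorname{Tr}[\Pi\Gamma_y\Pi\,\theta].$$
Note that $\sum_yq(y)\le1$. Decompose each $\Pi\Gamma_y\Pi$ into nonzero terms $|e\rangle\langle e|$. With $v$ the normalization of $\theta^{1/2}e$,
$$|\langle e|\alpha_i\rangle|^2=\langle e|\theta|e\rangle\,|\langle v|\zeta_i\rangle|^2 .$$
Apply (11) to every term, and use the gentle measurement lemma to remove $\Pi$. This gives
$$\sum_{i,y}\big(p(i,y)-\Lambda q(y)/L\big)_+=o(1).$$
The outcomes with $p(y)<e^{-\gamma n}q(y)$ have total probability at most $e^{-\gamma n}$. Hence, with $\beta=e^{\gamma n}\Lambda/L$,
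$$\sum_yp(y)\sum_i\big(p(i|y)-\beta\big)_+=o(1).$$
Since $\beta L\ge1$, the excess mass of each $p(\cdot|y)$ can be redistributed so that no probability exceeds $\beta$. Finally, $\ln(1/\beta)\ge n(f(E)-\gamma)$. ∎
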